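# The price of optimal decision-making in treatment effect estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimate of the conditional average treatment effect (CATE) is both reported as an effect size and compared with a treatment cost to decide whom to treat. These uses are known to conflict when the estimator is confined to a misspecified class. We allow arbitrary estimators and determine how severe the conflict can be over *all* statistical models. For one cost, we find the exact frontier: every model admits an estimator within a factor $1+\sqrt{2/27}\approx1.272$ of both the minimax squared error and the minimax regret, and this constant is sharp. For $K$ costs, the sharp factor is $(1/4+o(1))\sqrt K$. For all costs at once, near-optimal decisions can raise the squared error from $e$ to order $e^{2/3}$, and no further. The conflict occurs in correctly specified randomized trials, where it can turn the rate $n^{-1}$ into $n^{-2/3}$. Up to logarithms, it cannot affect trials whose estimation rate is slower than $n^{-2/3}$.

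## 1 Introduction

A common way to assign treatment is **thresholding**: estimate the CATE, then treat everyone whose estimate exceeds the cost of treatment. One estimate can then serve scientists, who want effect sizes, and many decision-makers, whose costs differ.

Frauen et al. [1] point out that the most accurate member of a restricted class of CATE models can make poor decisions. They propose an objective that weighs squared error against policy value, and they ask how to obtain one function that does well on both. Their conflict comes from approximation error and vanishes, in the population, once the class is unrestricted. This leaves a more basic question open. *Can a single estimator, of any form, be statistically optimal for both purposes?*

We answer this question without restricting smoothness, nuisance functions, confounding or sample size. The estimator is compared with specialists: the minimax CATE estimator and, for each cost, the minimax policy learner.

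**Intuition:** *Why should a conflict survive without misspecification?* Suppose that few subgroups respond unusually well, and that each cost puts a different subgroup in doubt. A decision-maker then faces one test and should act on moderate evidence. The squared error adds up the false alarms of all these tests, so an accurate estimator should demand strong evidence. One estimator cannot apply both standards.

Our **contributions** are: (i) We find the exact frontier between estimation error and regret for one cost. (ii) We find the frontier for $K$ costs up to constants, and for all costs up to a logarithm. The price becomes polynomial. (iii) We determine, up to logarithms, how much of this price remains in randomized trials. We also show that, for i.i.d. data, it is only logarithmic when regret is judged at the worst cost.

## 2 Related work

**CATE estimation vs. decision-making.** The two tasks are contrasted in [1, 2], and allocation can require far fewer samples than estimation [3]. Thresholding is optimal in regular parametric limits [4] and in certain smoothness models [5, 6]. These results concern particular models. Our benchmark for decisions is minimax regret [7].

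**Omniprediction.** An omnipredictor competes with a class under many losses [8]. Gibbs and Tibshirani [9] merge cost-specific rules with additive error $\tilde O(n^{-1/2})$. Liu, Luo and Ratliff [10], extending [11], combine such a guarantee with an $n^{-1}$ rate for squared loss. These methods need observed labels, and their additive error swamps regrets below $n^{-1/2}$. The rate $n^{-2/3}$ appears in [10] for infinite families of losses and in [12] for swap regret. Here it appears for ordinary squared error, as the price of good decisions. Theorem 4 uses defensive forecasting [13] with second-order tests, as in [10, 12]. Its lower bound shares with [10] a division into $n^{1/3}$ blocks.

**Incompatible risks.** The closest result in spirit is due to Cai, Low and Zhao [14]. They show that global and pointwise optimality can be incompatible over Besov balls, where a logarithmic penalty reconciles them. Our constructions borrow estimation by binary search over tests [15], limited translation [16], and the representation of squared error as integrated regret [17].

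**Research gap:** To our knowledge, no earlier work determines the price of joint optimality over all models, or shows that near-minimax decisions can force every CATE estimator to lose a polynomial factor.

## 3 Problem setup

### 3.1 Setting

**Model:** A model is a set of states $\theta$. Each state specifies the law of the data $D$, a covariate distribution $Q_\theta$ for the target population, and its CATE $\tau_\theta(x)=\mathbb E_\theta[Y(1)-Y(0)\mid X=x]$. This covers trials, observational studies, hidden confounding and transfer between populations.

**Procedures:** An estimator $f$ maps $(D,x)$ to $\mathbb R$. A policy learner $\pi$ maps $(D,x)$ to $\{0,1\}$. Both may randomize. Throughout, $C$ denotes a universal constant whose value may change.

### 3.2 Mathematical preliminaries

At cost $c$ and true effect $t$, treating loses $\ell_c(1,t)=(c-t)_+$ and not treating loses $\ell_c(0,t)=(t-c)_+$. Let $X\sim Q_\theta$ be independent of $D$. The worst-case squared error (PEHE) and regret are
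$$\mathcal E(f)=\sup_\theta\mathbb E_\theta(f(X)-\tau_\theta(X))^2,\qquad \mathcal R_c(\pi)=\sup_\theta\mathbb E_\theta\,\ell_c(\pi(X),\tau_\theta(X)).$$
For an estimator, $\mathcal R_c(f)$ is the regret of $\mathbf 1(f>c)$. The benchmarks are
$$e^*=\inf_f\mathcal E(f),\qquad r_c^*=\inf_\pi\mathcal R_c(\pi).$$

**Definition.** *A pair $a,b\ge1$ is **$K$-attainable** if the following holds in every model. For any $K$ costs and any finite numbers $e>e^*$ and $r_c>r_c^*$, a single estimator satisfies $\mathcal E(f)\le ae$ and $\mathcal R_c(f)\le br_c$ at all $K$ costs.*

### 3.3 Research questions

> ① *How close to both benchmarks can one estimator be guaranteed to come?*

> ② *How much of the price remains when the estimator can check its inputs on further data?*

## 4 The trade-off between estimation and decision-making

Sections 4.1–4.3 answer ①, and Section 4.4 answers ②.

### 4.1 A conflict without misspecification

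Consider $M$ equally large strata with independent effect estimates $Y_k\sim N(\tau(k),\sigma^2)$. Let $h=\sigma\sqrt{2\log M}$. It is known that $\tau(k)=kh$, except in at most one stratum, where $\tau(k)=(k+1)h$.

Reporting $kh$ gives $e^*\le h^2/M$. At any cost at most one stratum is in doubt, and testing it at the midpoint gives $\sup_c r_c^*\le (h/M)M^{-1/4}$.

Now suppose $\sup_c\mathcal R_c(f)\le M^{o(1)}\sup_cr_c^*$. Then the test $f(k)>(k+\frac12)h$ misses a response with probability at most $M^{-1/4+o(1)}$. By the Neyman–Pearson lemma, its false alarm probability is at least $M^{-1/4-o(1)}$. This holds in every stratum, so
$$\mathcal E(f)\ge \tfrac14h^2M^{-1/4-o(1)}\ge M^{3/4-o(1)}e^*.$$
Thus every estimator that decides nearly optimally estimates poorly. We now determine the limits of this phenomenon.

### 4.2 The exact frontier for one cost

For $b>1$, define
$$F(b)=\begin{cases}1+\dfrac{2}{27(b-1)},& b\ge 55/54,\\[2mm] \dfrac{y(1+2y)}{6(b-1)},& b<55/54,\end{cases}$$
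where $y\in(1/4,1/3)$ is the unique solution of $(4y-1)^2=18y(b-1)$.

**Theorem 1 (One cost).** *A pair $(a,b)$ is $1$-attainable if and only if $b>1$ and $a\ge F(b)$. In particular, the smallest common factor $a=b$ is $1+\sqrt{2/27}$.*

*Proof.* See Appendix A.2.

**Interpretation.** With one cost, as in [1], the two goals never conflict in rate. The estimator combines any CATE estimator $g$ and policy learner $\pi$ and needs no further data. Where they agree, it reports $g$. Elsewhere, it randomizes between the decision boundary and a value beyond $g$.

The construction uses only the risk bounds of its inputs. It therefore also combines the best CATE approximation and the best policy from a misspecified class, although its output leaves that class.

### 4.3 Many costs

Let $\Lambda_K=4\log_2(2K)$.

**Theorem 2 ($K$ costs).**

*(i) Every $K$-attainable pair satisfies $(a-1)(b-1)\ge K/16$ and $b\ge\frac18\lfloor\log_2K\rfloor$.*

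*(ii) Every pair with $(a-1)(b-\Lambda_K)\ge K/8$ is $K$-attainable.*

*(iii) The smallest common factor $a=b$ is $(1/4+o(1))\sqrt K$.*

*Proof.* See Appendix A.3.

**Interpretation.** Requiring all decisions to come from one score costs $\Theta(\log K)$, however inaccurate that score may be. Requiring the score to be accurate as well costs $\Theta(\sqrt K)$. The lower bounds of Theorems 1 and 2 already hold among randomized trials of any given size.

**Theorem 3 (Two-thirds law).** *Let $b\ge1$.*

*(i) In every model with $|\tau_\theta|\le1$, for all $e>e^*$ and $\delta\in(0,1/2]$, some estimator satisfies*
$$\mathcal E(f)\le 2e+4(e/b)^{2/3},\qquad \mathcal R_c(f)\le Cb\log(1/\delta)\,(r_c^*+\delta)\quad\text{for all }c\in[-1,1].$$

*(ii) For every $0<e\le1/(16b^2)$, there is a model with $|\tau_\theta|\le1$ and $e^*\le e$ in which*
$$\sup_c\mathcal R_c(f)\le b\sup_cr_c^*\quad\Longrightarrow\quad\mathcal E(f)\ge (e/b)^{2/3}/81 .$$

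*Proof.* See Appendix A.4.

Thus, if the minimax PEHE is $n^{-\alpha}$, near-minimax decisions at all costs are always compatible with PEHE $O(n^{-2\alpha/3})$. This exponent cannot be improved in general.

### 4.4 What further data can achieve

Suppose that we also have $n\ge2$ validation pairs $(X_i,Z_i)$. Given $D$, they are i.i.d., with $X_i\sim Q_\theta$ and pseudo-outcomes $|Z_i|\le B$, where $B\ge1$. Put
$$\nu=\sup_\theta\mathbb E_\theta\big(\mathbb E_\theta[Z\mid X,D]-\tau_\theta(X)\big)^2,\qquad \kappa=\frac{B^2\log n}{n}+\nu .$$
In a trial, inverse propensity weighting gives $\nu=0$. For the doubly robust pseudo-outcome, $\nu$ is controlled by the squared product of the nuisance errors [18]. The benchmarks $e^*$ and $r_c^*$ still refer to $D$, for example the first half of a sample of size $2n$.

**Theorem 4 (The price in randomized trials).**

*(i) Let $|\tau_\theta|\le1$ and $\kappa\le1$. For every $\rho\ge0$, some estimator satisfies, for all $c\in[-1,1]$,*
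$$\mathcal R_c(f)\le C\log n\,(r_c^*+n^{-2})+\rho,\qquad \mathcal E(f)\le e^*+C\kappa+C\min\{\kappa^{2/3},\kappa^2/\rho^2\}.$$

*(ii) Let $b\ge1$ and $0\le\rho\le1/(24\sqrt n)$. There is a trial with $n$ units, bounded outcomes, a known covariate distribution and a convex CATE class, for which $e^*\le1/(4n)$ and*
$$\mathcal R_c(f)\le br_c^*+\rho\ \text{ for all }c\in[-1,1]\quad\Longrightarrow\quad\mathcal E(f)\ge\frac{\min\{n^{-2/3},(n\rho)^{-2}\}}{Cb^2}.$$

*Proof.* See Appendix A.5.

**Interpretation.** For trials, the two parts match up to logarithms when $b$ is polylogarithmic. Taking $\rho=0$ identifies a threshold. If the minimax PEHE is at least $(\log n/n)^{2/3}$, near-minimax decisions at all costs leave the estimation rate unchanged. A faster rate can be reduced all the way to this threshold.

The lower bound in Theorem 3 uses an unobserved target population, and the one in Theorem 4 uses cost-specific benchmarks. Without either feature, logarithmic factors in sample size and risk suffice.

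**Theorem 5 (Worst-cost regret).** *Let $|\tau_\theta|\le1$, $e>e^*$, $r>\sup_cr_c^*$ and $n\ge2$. From $O(\log n)$ independent copies of $D$ and $n$ further covariates drawn from $Q_\theta$, one can construct an estimator with*
$$\mathcal E(f)\le C(e+1/n),\qquad\sup_c\mathcal R_c(f)\le C\log^2n\,(r+1/n).$$

*Proof.* See Appendix A.6.

By sample splitting, this applies to every model with bounded effects and i.i.d. units from the target population. It needs no nuisance estimates and allows hidden confounding.

## 5 Discussion

**Limitations:** Our estimators randomize and are tuned with the risk bounds of their inputs. The extremal models are stylized and may depend on the sample size. Those for Theorems 1 and 2 use rare subgroups of unknown prevalence. Constant gaps remain in Theorem 2(i)–(ii), and logarithmic gaps remain in Theorems 3 and 4.

**Future work:** We leave open the exact frontier for deterministic estimators and the sharp dependence on $b$ in trials.

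**Conclusion:** One CATE estimate can always serve a scientist and one decision-maker at a loss of less than 28% each. When it must serve many decision-makers, a polynomial loss can be unavoidable for every estimator.

## A Proofs

### A.1 Preliminaries

In pointwise arguments, we fix $x$, the data and the random seeds of the input procedures. We write $t=\tau_\theta(x)$ and $\ell_c[f]=\ell_c(\mathbf 1(f>c),t)$.

When finitely many costs are involved, we let an estimator output a cost $c$ together with a *label* giving its decision at $c$. An output labelled "treat" can be replaced by $c+\zeta$. For small $\zeta>0$, this preserves the decisions at these costs and changes $\sqrt{\mathcal E}$ by at most $\zeta$. Choosing the input estimator with $\mathcal E(g)<e$ leaves room for this change.

If $\ell_c[g]>0$, then $|g-t|=|g-c|+\ell_c[g]$. Hence, always,
$$4|g-c|\,\ell_c[g]\le(g-t)^2.\tag{1}$$

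**Lemma A (One score for many policies).** *Given $K$ policies $\pi_c$ and numbers $r_c>0$, there are an estimator $s$ and fixed sets of costs $T_c\ni c$ such that*
$$\ell_c[s]\le\sum_{c'\in T_c}\ell_{c'}(\pi_{c'},t),\qquad\sum_{c'\in T_c}r_{c'}\le\Lambda_Kr_c .$$

*Proof.* Put $c$ in group $\lfloor\log_2r_c\rfloor$. Build a binary search tree whose root is a median cost of the lowest nonempty group, and recurse on both sides. Let $T_c$ be the path from the root to $c$. Groups are nondecreasing along this path, and each contributes at most $\log_2(2K)$ nodes. Summing a geometric series gives the second bound.

At $x$, descend from the root, moving right at $c'$ exactly when $\pi_{c'}(x)=1$. The search ends in one of the $K+1$ open intervals cut out by the costs. Let $s(x)$ be a fixed point of that interval.

Let $c'$ be the last visited node of $T_c$. If $s>c$, then $c\le c'<s$. Thus $\pi_{c'}=1$ and $\ell_c[s]\le\ell_{c'}(1,t)$. The case $s<c$ is symmetric. ∎

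A *finite game* has finitely many states and strata. Each state gives a mass $q_\theta(x)\ge0$ and an effect $\tau_\theta(x)$ to each stratum. There are no data, and risks are computed with the masses $q_\theta$, which need not sum to one.

**Lemma B (Games embed in trials).** *Consider a finite game with $K$ costs. Suppose that a fixed estimate has PEHE at most $e_0>0$ and that each cost has a fixed policy with regret at most $1$. If $(a,b)$ is $K$-attainable, then for all $a'>a$ and $b'>b$, some randomized estimate has PEHE at most $a'e_0$ and all $K$ regrets at most $b'$.*

*Proof.* Give stratum $x$ probability $\xi q_\theta(x)$, and put the remaining probability on a new stratum with effect zero. Observe $n$ units, with a fair treatment indicator $A$ and $Y\sim N(A\tau_\theta(X),1)$. Then $e^*\le\xi e_0$ and $r_c^*\le\xi$. So some estimator has risks at most $(1+\xi)\xi ae_0$ and $(1+\xi)\xi b$.

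With probability $1-O(n\xi)$, all units lie in the new stratum. Given this event, the law of the data does not depend on $\theta$. The conditional law of the estimator therefore defines a randomized estimate in the game. It has the required risks when $\xi$ is small. ∎

**Lemma C (A necessary inequality).** *If $(a,b)$ is $K$-attainable, then for all $u,v>0$ with $K(u-v)^2\le v$,*
$$a\ge1+K\Big[\big(1-4u(b-1)\big)v-\frac{(u-v)^2}{v}\Big].\tag{2}$$

*Proof.* Fix $\epsilon\in(0,1)$ and costs $c_1<\dots<c_K$ with gaps larger than $u+v+1$. The strata are $x_0$ and $x_k,x_k'$ for $1\le k\le K$. The states are as follows, with all unlisted masses zero.

- $S_k$: stratum $x_k$ has mass $1/(4u^2)$ and effect $c_k+u$. Stratum $x_k'$ has mass $1/\epsilon$ and effect $c_k-\epsilon$.
- $S_k'$: stratum $x_k'$ has mass $1/(4\epsilon^2)$ and effect $c_k+\epsilon$.
- $S_\pm$: every $x_k$ with $k\ge1$ has mass $1/v$ and effect $c_k-v$. Stratum $x_0$ has mass $1-K(u-v)^2/v$ and effect $c_1-2\pm1$.

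The estimate $g(x_k)=c_k-u$, $g(x_k')=c_k-\epsilon$, $g(x_0)=c_1-2$ has PEHE $1$ in every state. At cost $c_k$, treating the strata with index at least $k$ has regret at most $1$.

Take $f$ from Lemma B and put $p_k=\mathbb P(f(x_k)\le c_k)$. State $S_k'$ gives $\mathbb P(f(x_k')\le c_k)\le4\epsilon b'$. State $S_k$ then gives
$$\frac{p_k}{4u}+1-4\epsilon b'\le b'.$$
Averaging the PEHE over $S_+$ and $S_-$ gives
$$a'\ge\sum_k(1-p_k)v+1-\frac{K(u-v)^2}{v}.$$
Combine these bounds and let $\epsilon\downarrow0$, $a'\downarrow a$ and $b'\downarrow b$. ∎

Taking $u=v\to\infty$ in (2) shows that attainability requires $b>1$.

### A.2 Proof of Theorem 1

Let $\beta=b-1$. Use the number $y$ from the definition of $F$, and set $y=1/3$ when $\beta\ge1/54$.

**Necessity.** Take $u=(1-y)/(6\beta)$ and $v=y/(2\beta)$. Then
$$(1-4u\beta)v=\frac{y(1+2y)}{6\beta},\qquad\frac{(u-v)^2}{v}=\frac{(4y-1)^2}{18y\beta}=\min\Big\{1,\frac1{54\beta}\Big\}.$$
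In both cases, (2) with $K=1$ reads $a\ge F(b)$.

**Sufficiency.** Translate so that $c=0$. Choose $g$ and $\pi$ with $\mathcal E(g)<e$ and $\mathcal R_0(\pi)<r$. Put
$$\lambda=\beta r/e,\qquad\alpha=\frac{3y^2}{4y-1}\ge1.$$
If $\pi=\mathbf 1(g>0)$, output $g$. Otherwise, let $u=|g|$ and $p=\min\{1,4\lambda u\}$. With probability $p$, output $g\sqrt{\alpha/(\alpha-1+p)}$. With probability $1-p$, output $0$, labelled with the decision of $\pi$.

By (1), the expected decision loss is at most $\ell_0(\pi,t)+\lambda(g-t)^2$. Hence $\mathcal R_0(f)\le r+\lambda e=br$.

For the squared error, only the case of disagreement with $u>0$ needs an argument. By symmetry, let $\pi=1$ and $g=-u$. Define
$$z=u\sqrt{\frac{\alpha}{\alpha-1+p}},\qquad w=\alpha-\sqrt{\alpha(\alpha-1+p)}\in[0,1].$$
Comparing coefficients in $t$ shows that the expected squared error is
$$p(t+z)^2+(1-p)t^2=\alpha(t+u)^2-(\alpha-1)(t+z)^2-2uwt.$$
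This is at most $\alpha(g-t)^2+2uw\,\ell_0(1,t)$.

If $p=1$, then $w=0$. Otherwise $4\lambda u=p=1-2w+w^2/\alpha$, so
$$2uw=\frac{w-2w^2+w^3/\alpha}{2\lambda}.$$
The derivative of the numerator vanishes at $y$ and at $\alpha/(3y)\ge1$. Its maximum on $[0,1]$ is therefore attained at $y$, and equals $2y(1-y)/3$. Taking expectations gives
$$\mathcal E(f)<\Big(\alpha+\frac{y(1-y)}{3\beta}\Big)e.$$
For $y=1/3$, the factor is $1+2/(27\beta)$. Otherwise $\alpha=y(4y-1)/(6\beta)$, and the factor is again $F(b)$. Solving $F(b)=b$ gives the common factor. ∎

### A.3 Proof of Theorem 2

**Part (i).** Taking $u=v=1/(8(b-1))$ in (2) gives $(a-1)(b-1)\ge K/16$.

For the second bound, let $L=\lfloor\log_2K\rfloor\ge1$. Use the half-integers in $[0,2^L]$ as costs, and place any remaining costs to the right of $2^L$. The strata are the dyadic subintervals $I$ of $[0,2^L]$ with $|I|\ge2$.

There is one state for each half-integer $c\in[0,2^L]$. It gives mass $1/|I|$ to each stratum $I$ containing $c$. The effect in that stratum is the endpoint of $I$ nearer to $c$.

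At cost $c'$, consider the policy that treats $I$ exactly when $c'$ lies to the left of $I$ or in its right half. In state $c$, it errs on $I\ni c$ only if $c'$ lies in the half of $I$ not containing $c$. These halves are disjoint, so its regret is at most $1$.

Now take any randomized estimate $f$. Let $p_I$ be the probability that $f(I)$ exceeds the midpoint of $I$. Draw $c$ uniformly, and evaluate $f$ at cost $c$ in state $c$. Given that $c$ lies in the left half of $I$, this stratum contributes at least $p_I/4$ on average. Given the right half, it contributes at least $(1-p_I)/4$. Each of the $L$ levels thus contributes at least $1/8$. Lemma B gives $b\ge L/8$.

**Parts (ii) and (iii).** Choose $g$ and $\pi_c$ with risks below $e$ and $r_c$, and take $s$ from Lemma A. Fix $\alpha\ge1$ and $\beta>0$, and put $\lambda_c=\beta r_c/e$.

At $x$, call a cost $c$ *contested* if $s$ and $\pi_c$ take the same decision and $g$ takes the other. All contested costs lie between $g$ and $s$. Activate each one independently with probability $q_c=(1-4\lambda_cu_c)_+$, where $u_c=|g-c|$. If none is active, output $g$. Otherwise, output the active cost farthest from $g$, labelled with the decision of $s$.

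At every cost, $f$ agrees with $g$ or $s$, and at active costs it agrees with $s$. It can therefore disagree with both $s$ and $\pi_c$ only at an inactive contested cost. Lemma A and (1) give
$$\mathbb E\,\ell_c[f]\le\sum_{c'\in T_c}\ell_{c'}(\pi_{c'},t)+\lambda_c(g-t)^2 .$$
Hence $\mathcal R_c(f)\le(\Lambda_K+\beta)r_c$.

For $u\ge0$ and real $v$,
$$(u-v)^2\le\alpha v^2+(1+1/\alpha)\,u\,(u-v)_+ .$$
This is clear when $v\ge u$. Otherwise, the right side minus the left is $u^2/\alpha+(1-1/\alpha)uv+(\alpha-1)v^2$, a nonnegative quadratic form.

Apply this inequality with $u=u_c$ for the selected cost, and with $v$ the displacement of $t$ from $g$ in the direction of $s$. Then $(u-v)_+=\ell_c(\pi_c,t)$. A contested cost is selected with probability at most $q_c$, and $q_cu_c\le1/(16\lambda_c)$. Thus
$$\mathbb E(f-t)^2\le\alpha(g-t)^2+\Big(1+\frac1\alpha\Big)\sum_c\frac{\ell_c(\pi_c,t)}{16\lambda_c}.$$
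It follows that
$$a=\alpha+\Big(1+\frac1\alpha\Big)\frac{K}{16\beta},\qquad b=\Lambda_K+\beta$$
is attainable. Taking $\alpha=1$ proves (ii). Taking $\alpha=K^{1/4}$ and $\beta=\sqrt K/4$, together with (i), proves (iii). ∎

### A.4 Proof of Theorem 3

**Reduction to a grid.** Let $\Gamma\subset[-1,1]$ contain $\pm1$ and have mesh at most $\delta$ and size at most $2/\delta+2$. If $c$ lies between adjacent grid points $c_-$ and $c_+$, every estimator satisfies
$$\ell_c[f]\le\ell_{c_-}[f]+\ell_{c_+}[f]+\delta.\tag{3}$$
Indeed, treating at $c$ implies treating at $c_-$, and not treating at $c$ implies not treating at $c_+$. Also, $r_c^*$ is $1$-Lipschitz in $c$. It therefore suffices to bound the regrets on $\Gamma$. Lemma A provides $s$ with
$$\mathcal R_c(s)\le C\log(1/\delta)(r_c^*+\delta)\qquad(c\in\Gamma).\tag{4}$$

**Lemma D (Removing additive regret).** *Let $|\tau_\theta|\le1$ and $b\geq1$, and suppose $\mathcal R_c(f_1)\le\mathcal R_c(s)+\rho$ on $\Gamma$. Then some $f$ satisfies $\mathcal R_c(f)\le(b+2)\mathcal R_c(s)$ on $\Gamma$ and $\mathcal E(f)\le\mathcal E(f_1)+8\rho/b$.*

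*Proof.* Let $\Gamma_0=\{c\in\Gamma:\mathcal R_c(s)\le\rho/b\}$. Obtain $f$ by moving $f_1$ toward $s$ just far enough to agree with $s$ at all costs in $\Gamma_0$. On $\Gamma_0$, the regrets of $f$ and $s$ are equal. At other costs, $f$ agrees with $f_1$ or $s$, so
$$\mathcal R_c(f)\le2\mathcal R_c(s)+\rho\le(b+2)\mathcal R_c(s).$$

Suppose the move is upward and ends at $c\in\Gamma_0$, so that $s>c$. The squared error can increase only if $t<c$. For $z\le\max\Gamma_0$, let $z^+$ be the smallest element of $\Gamma_0$ that is at least $z$. When $t\le z\le c$, we have $z\le z^+\le c<s$. Hence
$$(c-t)^2=2\int_t^c(z-t)\,dz\le2\int_{-1}^{\max\Gamma_0}\ell_{z^+}[s]\,dz.$$
The right side has expectation at most $4\rho/b$. Downward moves contribute at most the same amount. ∎

**Part (i).** Choose $g$ with $\mathcal E(g)<e$. Let $f_1$ be the point of $[g-h,g+h]$ nearest to $s$. Then $\mathcal E(f_1)<2e+2h^2$.

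If $f_1$ and $s$ disagree at $c$, then $g$ agrees with $f_1$ and $|g-c|\ge h$. By (1), $\mathcal R_c(f_1)\le\mathcal R_c(s)+e/(4h)$. Take $h=(e/b)^{1/3}$ and apply Lemma D, (4) and (3).

**Part (ii).** Let $M=\lceil(4b/e)^{1/3}\rceil\ge4b$, and let the data be uninformative. Stratum $0$ always has effect zero. In state $0$, each stratum $k=1,\dots,M$ has probability $1/M$ and effect $(k-1)/M$. In state $k$, stratum $k$ has probability $4b/M$ and effect $k/M$, and stratum $0$ has the remaining probability.

Reporting the effects of state $0$ gives $e^*\le4b/M^3\le e$. Thresholding the score $k/M$ gives $\sup_cr_c^*\le1/M^2$.

Let $c_k=(k-\frac12)/M$. In state $k$, the regret of $f$ at $c_k$ is at least $(2b/M^2)\,\mathbb P(f(k)\le c_k)$. The hypothesis therefore forces $\mathbb P(f(k)>c_k)\ge1/2$ for every $k$. State $0$ then gives
$$\mathcal E(f)\ge\frac1{8M^2}\ge\frac{(e/b)^{2/3}}{81}.\qquad∎$$

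### A.5 Proof of Theorem 4

**Part (i).** Use the grid with $\delta=n^{-2}$, the score $s$ from (4), and an estimator $g\in[-1,1]$ with $\mathcal E(g)<e^*+\kappa$. Both are trained on $D$.

Fix $h\in(0,1]$ and let $U$ be uniform on $[1,2]$. For a forecast $p\in[-B,B]$, let $\Phi(x,p)$ be the point of $[p-hU,p+hU]$ nearest to $s(x)$. Define $J=|\Gamma|+1$ test functions:
$$v_c(x,p)=\mathbf 1(s>c)-\mathbb P_U(\Phi>c)\quad(c\in\Gamma),\qquad v_\star(x,p)=g-\mathbb E_U\Phi .$$
We have $v_c=\mathbb P(p+hU\le c)$ if $s>c$, and $v_c=-\mathbb P(p-hU>c)$ otherwise. All tests are thus continuous in $p$, and
$$v_c\,(p-c)\le-hv_c^2,\qquad v_\star^2\le2(g-p)^2+8h^2,\qquad|v_\star|\le4B.\tag{5}$$

Set $\lambda_c=h$, $\lambda_\star=1/4$ and $\eta_j=\lambda_j/(8B^2)$. Start with weights $W_j=1$. In round $i$, let $p_i(x)$ be the smallest zero of $G(p)=\sum_jW_j\eta_jv_j(x,p)$ in $[-B,B]$. If there is no zero, take $B$ when $G>0$ and $-B$ when $G<0$. Then multiply each $W_j$ by $1+y_{ji}$, where
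$$y_{ji}=\eta_j\,v_j(X_i,p_i(X_i))\,(Z_i-p_i(X_i))\in[-\tfrac14,\tfrac14].$$

The choice of $p_i$ ensures that $\sum_jW_j$ never increases. Since $\log(1+y)\ge y-y^2$ on this interval, each test satisfies
$$\sum_i v_j\,(Z_i-p_i)\le\frac{8B^2\log J}{\lambda_j}+\frac{\lambda_j}2\sum_iv_j^2,$$
where the $i$-th terms are evaluated at $(X_i,p_i(X_i))$.

Draw $I$ uniformly from $\{1,\dots,n\}$. At a new point $X$, set $p=p_I(X)$ and $f_1=\Phi(X,p)$. The function $p_i$ is determined before round $i$. We may therefore take expectations in the last display and replace $(X_i,Z_i)$ by a fresh pair. The bias $d$ of the pseudo-outcome satisfies $|v_jd|\le\lambda_jv_j^2/2+d^2/(2\lambda_j)$. This gives
$$\mathbb E[v_j(\tau-p)]\le\lambda_j\mathbb Ev_j^2+\frac{\kappa'}{\lambda_j},\qquad\kappa'=\frac{8B^2\log J}n+\frac\nu2\le C_0\kappa,\tag{6}$$
for a universal constant $C_0$.

By (5) and (6), in every state,
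$$\mathbb E\big[\ell_c[f_1]-\ell_c[s]\big]=\mathbb E[v_c(\tau-p)]+\mathbb E[v_c(p-c)]\le\kappa'/h.$$
Similarly,
$$\mathbb E\big[(f_1-\tau)^2-(g-\tau)^2\big]=\mathbb E\big[(f_1-p)^2-(g-p)^2+2v_\star(\tau-p)\big]\le8h^2+8\kappa'.$$

If $\rho\ge2C_0\kappa^{2/3}$, output $f_1$ with $h=2C_0\kappa/\rho$. Otherwise, take $h=\kappa^{1/3}$ and apply Lemma D with $b=1$. This removes the additive regret $\kappa'/h$ at a further PEHE cost of at most $8C_0\kappa^{2/3}$. In both cases, (3) and (4) finish the proof.

**Part (ii).** Set
$$M=\Big\lfloor\min\Big\{n^{1/3},\frac1{576n\rho^2}\Big\}\Big\rfloor\ge1,\qquad h=\frac14\sqrt{\frac Mn},\qquad u=\frac h{6b},\qquad c_k=2(k-1)h.$$
Let $X$ be uniform on $\{1,\dots,M\}$ and assign treatment by a fair coin. Let $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ have conditional mean $\tau(X)$.

Define $\tau_0(k)=c_k-u$. Let $\tau_k$ equal $\tau_0$, except that $\tau_k(k)=c_k+h$. The model is the convex hull of $\tau_0,\dots,\tau_M$. Since $Mh\le1/4$, all effects lie in $[-1/2,1/2]$.

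Reporting $\tau_0$ gives $e^*\le(h+u)^2/M\le1/(4n)$. Treating the strata $j\ge k$ gives $r_{c_k}^*\le u/M$. Neither procedure uses data, so these bounds also hold after sample splitting.

The sample laws satisfy
$$\mathrm{KL}(P_0,P_k)\le\frac n{2M}\cdot\frac43(h+u)^2\le\frac16.$$
By Pinsker's inequality, their total variation distance is below $1/3$.

Our choice of $M$ gives $\rho\le h/(6M)$, so the hypothesis implies $\mathcal R_{c_k}(f)\le h/(3M)$. Hence $P_k(f(k)\le c_k)\le1/3$, and so $P_0(f(k)>c_k)\ge1/3$. This holds for every $k$. Under $\tau_0$, we conclude that
$$\mathcal E(f)\ge\frac{u^2}3=\frac{M}{1728\,nb^2}\ge\frac{\min\{n^{-2/3},(n\rho)^{-2}\}}{Cb^2}.\qquad∎$$

### A.6 Proof of Theorem 5

**Boosting the confidence.** Use the grid with $\delta=1/n$. On each of an odd number $m\ge C\log n$ of copies of $D$, run a $[-1,1]$-valued estimator with PEHE at most $e$ and policy learners with regret at most $r$. Below, risks are conditional on these fits and integrate over $X$ only.

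For each risk, call a copy *bad* if that risk exceeds eight times its bound. By the inequalities of Markov and Hoeffding, with probability at least $1-1/n$, each of the $|\Gamma|+1$ risks has at most $m/4$ bad copies.

Let $g$ be the pointwise median and $\pi_c$ the majority vote. At every $x$, at least $m/4$ good copies lose at least as much as the aggregate. The aggregates therefore have risks at most $32e$ and $32r$. Apply Lemma A, clip its output to $[-1,1]$, and use (3). The resulting $s$ has regret at most
$$\bar r=C\log n\,(r+1/n)$$
at every real cost.

**The estimator.** For $u=2^{-j}$ with $0\le j\le\lceil\log_2n\rceil$, and integers $k$, define the cells
$$S=\{x:\ u<|g-s|\le2u,\ \ ku\le s<(k+1)u\}.$$
These are disjoint, and $O(n)$ of them are nonempty. Call a cell *heavy* if its empirical frequency is at least $48\bar r/u$, and *light* otherwise. By Chernoff's bound, with probability at least $1-1/n$, all heavy cells have $Q(S)\ge24\bar r/u$ and all light cells have $Q(S)\le96\bar r/u$. Output $g$ on light cells and $s$ elsewhere.

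On a cell $S$, we have $|s-t|\le u/4+\sum_c\ell_c[s]$, where $c$ ranges over the six multiples of $u/4$ in $[ku-u/4,(k+1)u]$. To see this, use the smallest such $c\ge s$ when $t>s$, and the largest $c<s$ when $t<s$. Therefore
$$\mathbb E\big[|s-\tau|\mathbf 1_S\big]\le uQ(S)/4+6\bar r.\tag{7}$$

**Squared error.** On a heavy cell, the right side of (7) is at most $uQ(S)/2$. Hence $\mathbb E[|g-\tau|\mathbf 1_S]\ge uQ(S)/2$, and Cauchy–Schwarz gives $u^2Q(S)\le4\,\mathbb E[(g-\tau)^2\mathbf 1_S]$. Since $(s-\tau)^2\le2(g-\tau)^2+8u^2$ on $S$, switching to $s$ multiplies the squared error there by at most $34$. Outside all cells, $|g-s|\le1/n$. The PEHE is thus at most $C(e+1/n)$.

**Regret.** The output can disagree with $s$ at cost $c$ only on light cells, at points where $|s-c|\le2u$. Its loss there is at most $2u+|s-t|$. By (7), each such cell contributes at most $C\bar r$. There are at most five such cells per scale, so the regret is at most $C\bar r\log n$.

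The two exceptional events add $O(1/n)$ to each risk. ∎
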